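\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Gap-Free Parallel Augmented Subspace Method for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parallel augmented subspace scheme is constructed whose convergence needs no assumption on the gaps or multiplicities of the eigenvalues. As in the method of Xu, Xie and Zhang, each of the first $m$ eigenpairs of an elliptic operator is computed by its own process, and the processes exchange no data. A process corrects only the Ritz vectors in a spectral window that shrinks as the mesh is refined, and it keeps the corrections from the coarser levels. A coarse space of dimension $\mathcal O(m)$ is then sufficient. Process $i$ provably finds the $i$-th eigenvalue, the contraction factor does not depend on the spectrum, and the computed eigenfunctions are orthonormal up to the algebraic error, even within a multiple eigenvalue. The leading term of the work is linear in the number of unknowns, with a factor that counts the eigenvalues which the mesh does not separate from the target. Some such factor is necessary for black-box methods. We also find the exact gap threshold for the original correction step.
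\end{abstract}

\section{Introduction}
Many applications require a large number of eigenpairs of an elliptic operator on a fine mesh. Block eigensolvers keep all their vectors orthogonal on that mesh, and this limits their parallel efficiency. The multilevel correction method \cite{LinXie,Xie} reduces the fine eigenvalue problem to boundary value problems and to small eigenvalue problems on a coarse space $V_H$ augmented by a few fine functions. Xu, Xie and Zhang \cite{XXZ} observed that this correction can be applied to each eigenpair separately. They proved that $m$ independent processes then reach discretization accuracy with linear work each \cite[Theorems 3.1--3.3 and 4.1]{XXZ}.

Their result depends on a spectral gap. Let $\delta_\lambda$ be the separation of $1/\lambda$ from the other reciprocal eigenvalues, and let $\eta(V_H)=\mathcal O(H)$ be the approximation constant of the coarse space. The contraction factor in \cite{XXZ} is meaningful only if $\eta(V_H)\lesssim\delta_\lambda/\lambda$. Thus the eigenvalue has to be simple. It is also assumed that the iterates remain closest to the intended eigenpair, and orthogonality is obtained only for distinct eigenvalues. For exact linear solves, Dang, Wang, Xie and Zhou \cite[Theorem 3.2]{DWXZ} proved a factor of second order in $\eta(V_H)$, which is below one only if $\eta^2(V_H)\lesssim\delta_\lambda/\lambda$.

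These conditions are severe when $m$ is large. In dimension $d$ we have $\lambda_j\asymp j^{2/d}$, so some index between $m/2$ and $m$ has $\delta_\lambda\lesssim m^{-1-2/d}$. Moreover $\eta^2(V_H)\ge1/\lambda_{N_H+1}$, where $N_H=\dim V_H$. The two results therefore need at least $N_H\gtrsim m^{4+d}$ and $N_H\gtrsim m^{2+d/2}$, respectively. Clusters are treated by the block versions in \cite{DWXZ,PASE}, by the two-level Jacobi--Davidson methods of Liang, Wang and Xu \cite{LWX} and Liang and Xu \cite{LX}, and by the filtered iteration of Li, Shu, Xu and Zhang \cite{LSXZ}. The last two cover interior clusters. All of these estimates depend on the gap between the cluster and the rest of the spectrum.

The purpose of this paper is to remove the gap while keeping the processes independent. Our only condition on the coarse space has the form $\lambda_mH^2\le c$. It allows $N_H=\mathcal O(m)$, which is the order of magnitude recommended without proof in \cite[Remark 3.1]{XXZ}. After $L\ge1$ steps on the finest mesh, of size $h$, process $i$ returns a pair $(\lambda_i^*,u_i^*)$ with
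\[
0\le\lambda_i^*-\bar\lambda_i\le C\gamma^{2L}\lambda_i^2h^2,\qquad
|a(u_i^*,u_j^*)-\delta_{ij}|\le\gamma^L/8,\qquad 1\le i,j\le m .
\]
Here $\bar\lambda_i$ is the $i$-th finite element eigenvalue, and $C$ and $\gamma<1$ do not depend on $i$, $m$, $h$, the gaps or the multiplicities. Asymptotically in the number $N$ of unknowns, the work is $\mathcal O(L\nu^2N)$, where $\nu$ is the multiplicity of $\lambda_i$. A nonasymptotic bound is given as well. A change of the algorithm cannot be avoided: the original step contracts for exact solves if the gap exceeds $2\eta^2(V_H)$, and it can be unstable below that value.

The underlying observation is that an eigenfunction at spectral distance $t$ from the target is harmless once its squared approximation error is small compared with $t$. It can therefore be left on a mesh with $h_k^2\approx t$. Definition \ref{def:res} turns this into a summability condition, which takes the place of the gap and which the algorithm maintains from level to level.

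Several ingredients are borrowed. The correction step and the multilevel structure come from \cite{LinXie,Xie,XXZ}. Enrichment of a coarse space by a group of interior eigenvectors appears in \cite{BC,PASE}. Earlier corrections are retained, and interior Ritz pairs are selected by index, in \cite{LX}. Recursive splitting at gaps, as a means to obtain orthogonality, is an idea of Dhillon and Parlett \cite{DP} for tridiagonal matrices. Level-dependent spectral windows occur in the multiscale eigenbasis of Livne and Brandt \cite{LB}, where the narrower windows belong to the coarser grids. Our main perturbation tool is due to Davis and Kahan \cite{DK}.

Section 2 fixes the notation and proves estimates for Ritz pairs. Section 3 contains the method and its convergence theorems, and Section 4 bounds the work. Section 5 gives two examples on sharpness. The last section collects some conclusions.

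\section{Finite element method and estimates for Ritz pairs}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral domain, and let $\mathcal A$ be a bounded, symmetric and uniformly positive definite coefficient. Put $V=H_0^1(\Omega)$ and
\[
a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. The problem
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v)\qquad\forall v\in V
\end{equation}
has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and $a$-orthonormal eigenfunctions $u_j$. We write $\mu_j=1/\lambda_j$. Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$.

For a finite dimensional space $W\subset V$, let $\mathcal P_W$ be the $a$-orthogonal projection onto $W$, and set
\[
T_W=\mathcal P_WT,\qquad\delta(v,W)=\|v-\mathcal P_Wv\|_a,\qquad\eta(W)=\sup_{\|f\|_b=1}\delta(Tf,W).
\]
The Ritz pairs of \eqref{eq:evp} in $W$ are denoted by $(\lambda_j(W),u_j(W))$, with increasing values and $a$-orthonormal vectors. The operator $T_W$ is $b$-self-adjoint. Its eigenvalues are $\mu_j(W)=1/\lambda_j(W)$, followed by $\mu_j(W)=0$ for $j>\dim W$.

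We use nested spaces $V_H=V_{h_0}\subset V_{h_1}\subset\cdots\subset V_{h_n}$, $n\ge1$, such that
\begin{equation}\label{eq:eps}
\eta^2(V_{h_k})\le\eps_k:=\eps_0\beta^{-2k}
\end{equation}
for some $\beta>1$. For linear elements with $h_k=H\beta^{-k}$, a convex domain and Lipschitz $\mathcal A$, this holds with $\eps_0=CH^2$ \cite{BS}. No other approximation property is used.

A bar marks the objects of the finest space: $\bar T=T_{V_{h_n}}$, with eigenvalues $\bar\mu_j=1/\bar\lambda_j$ and eigenfunctions $\bar u_j$. Since $b((T-\bar T)f,f)=\delta(Tf,V_{h_n})^2$, the min-max principle gives
\begin{equation}\label{eq:weyl}
0\le\mu_j-\bar\mu_j\le\eps_n .
\end{equation}
From now on all trial spaces lie in $V_{h_n}$. We regard $\bar T$ and $T_W$ as operators on $(V_{h_n},b)$, and $\|\cdot\|$ is the operator norm there. The difference $E_W=\bar T-T_W$ is positive semidefinite, and
\begin{equation}\label{eq:semi}
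|f|_W:=\|E_W^{1/2}f\|_b=\|E_Wf\|_a=\delta(\bar Tf,W)\le\eta(W)\|f\|_b .
\end{equation}
In particular $E_W\le E_B$ if $B\subset W$.

A \emph{block} is a set $J=\{i_1,\dots,i_2\}$ of consecutive indices. Let $\rho_J(x)$ be the distance from $x$ to $[\bar\mu_{i_2},\bar\mu_{i_1}]$. Let $\Pi_J(t)$ be the spectral projector of $\bar T$ for the eigenvalues with $\rho_J\le t$, and put
\[
\phi_{W,J}(t)=\|E_W^{1/2}\Pi_J(t)\| .
\]
This number measures how well $W$ approximates the eigenfunctions within distance $t$ of the block. It is nondecreasing in $t$ and $J$, and nonincreasing in $W$. We omit $J$ when it is fixed. Throughout, $\kappa\in(0,1/40]$ is a given parameter.

\begin{definition}\label{def:res}
Let $r>0$. A space $B$ is \emph{$(J,r)$-resolving} if $\bar\mu_{i_2}>4r$ and
\begin{equation}\label{eq:res}
\sum_{p=0}^\infty\frac{\phi_{B,J}(2^pr)^2}{2^pr}\le\kappa .
\end{equation}
\end{definition}

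The property persists when $B$ is enlarged or $J$ is replaced by a sub-block. It does not require any separation of the eigenvalues.

We need the following form of the $\sin\Theta$ theorem.

\begin{lemma}[\cite{DK}]\label{lem:dk}
Let $A,A'$ be the operators $\bar T,T_W$ in either order, and let $0\le t<s$. Let $X$ be a spectral projector of $A$ for eigenvalues with $\rho_J\le t$, and $Y$ a spectral projector of $A'$ for eigenvalues with $\rho_J>s$. Then
\[
\|YX\|\le\frac{\|E_W^{1/2}Y\|\,\|E_W^{1/2}X\|}{s-t}.
\]
\end{lemma}
\begin{proof}
Write $[\bar\mu_{i_2},\bar\mu_{i_1}]=[c-l,c+l]$. The identity $(A'-c)YX-YX(A-c)=\pm YE_WX$ gives $(l+s)\|YX\|-(l+t)\|YX\|\le\|YE_WX\|$.
\end{proof}

The next lemma passes from exact spectral subspaces to the computable ones.

\begin{lemma}\label{lem:transfer}
Let $B$ be $(J,r)$-resolving and $B\subset W$. Let $Q(t)$ be the spectral projector of $T_W$ for the eigenvalues with $\rho_J\le t$. For $t=2^pr$ with an integer $p\ge-1$,
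\begin{align}
\|E_B^{1/2}Q(t)\|&\le\tfrac{10}9\phi_B(2t),\label{eq:tr1}\\
\rank Q(t)&\le\rank\Pi(2t).\label{eq:tr2}
\end{align}
Every spectral projector $Q$ of $T_W$ with $Q\ge Q(2r)$ satisfies
\begin{equation}\label{eq:tr3}
\|E_B^{1/2}(I-Q)\Pi(r)\|\le10\kappa\,\phi_W(r).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(t)=\|E_B^{1/2}Q(t)\|$ and $Y_q=\Pi(2^{q+1}t)-\Pi(2^qt)$, so that $I-\Pi(2t)=\sum_{q\ge1}Y_q$. Lemma \ref{lem:dk} and $E_W\le E_B$ give
\begin{equation}\label{eq:shell}
\|Y_qQ(t)\|\le\frac{\phi_B(2^{q+1}t)\,\psi(t)}{2^{q-1}t}.
\end{equation}
By \eqref{eq:res},
\[
\psi(t)\le\phi_B(2t)+\sum_{q\ge1}\phi_B(2^{q+1}t)\|Y_qQ(t)\|\le\phi_B(2t)+4\kappa\psi(t).
\]
Since $4\kappa\le1/10$, this proves \eqref{eq:tr1}.

Condition \eqref{eq:res} also gives $\phi_B(s)\le\sqrt{\kappa s}$ for $s=r,2r,4r,\dots$. Inserting this and \eqref{eq:tr1} into \eqref{eq:shell}, we obtain
\[
\|(I-\Pi(2t))Q(t)\|\le\tfrac{40}9\kappa\sum_{q\ge1}2^{-q/2}<11\kappa<1 .
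\]
Hence $\Pi(2t)$ is injective on the range of $Q(t)$, and \eqref{eq:tr2} follows.

Finally let $Z_q=(I-Q)\bigl(Q(2^{q+1}r)-Q(2^qr)\bigr)$. These are spectral projectors of $T_W$, and $\sum_{q\ge1}Z_q=I-Q$. By Lemma \ref{lem:dk}, $\|Z_q\Pi(r)\|\le\psi(2^{q+1}r)\phi_W(r)/(2^{q-1}r)$. Therefore
\[
\|E_B^{1/2}(I-Q)\Pi(r)\|\le\phi_W(r)\sum_{q\ge1}\frac{\psi(2^{q+1}r)^2}{2^{q-1}r}
\le\frac{800}{81}\phi_W(r)\sum_{q\ge1}\frac{\phi_B(2^{q+2}r)^2}{2^{q+2}r},
\]
and \eqref{eq:res} yields \eqref{eq:tr3}.
\end{proof}

For an index set $K$, let $\bar U_K=\spn\{\bar u_l:l\in K\}$. The spectral projector $\bar\Pi_K$ onto $\bar U_K$ is orthogonal for both $a$ and $b$. In a resolving space, the error of the $j$-th Ritz pair is controlled by the approximation of the nearby eigenfunctions alone. Related cluster-robust eigenvalue bounds are due to Knyazev and Osborn \cite{KO}.

\begin{lemma}\label{lem:ritz}
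Let $W$ be $(J,r)$-resolving, $j\in J$ and $\Delta\ge\frac54\phi_W(r)^2$. Then the Ritz pair $(\lambda,u)=(\lambda_j(W),u_j(W))$ exists, and
\begin{equation}\label{eq:ritz1}
0\le\bar\mu_j-1/\lambda\le\min\{\Delta,r/38\},\qquad\|u-\lambda\bar Tu\|_a\le\sqrt{\lambda\Delta}.
\end{equation}
If $|\bar\mu_l-1/\lambda|\ge g>0$ for all $l\notin K$, then
\begin{equation}\label{eq:ritz2}
\sqrt\lambda\,\|u-\bar\Pi_Ku\|_b\le\Theta\sqrt\Delta,\qquad\|u-\bar\Pi_Ku\|_a\le(\sqrt\lambda+\Theta)\sqrt\Delta,
\end{equation}
where $\Theta=\min\{\sqrt\Delta/g+2\sqrt{\kappa/g},\ \eta(W)/g\}$.
\end{lemma}
\begin{proof}
Write $E=E_W$ and $e=\phi_W(r)^2$. By \eqref{eq:res}, $e\le r/40$. Take $s>\frac{20}{19}e$. Let $G$ be $(\bar T-\bar\mu_j+s)^{-1}$ on $U=\spn\{\bar u_1,\dots,\bar u_j\}$ and zero on its orthogonal complement. For $l\le j$ we have $\bar\mu_l-\bar\mu_j+s\ge\max\{s,\rho_J(\bar\mu_l)\}$. Hence
\[
0\le G\le\frac{\Pi(r)}s+\sum_{p\ge0}\frac{\Pi(2^{p+1}r)}{2^pr},
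\qquad\|E^{1/2}G^{1/2}\|^2=\|E^{1/2}GE^{1/2}\|\le\frac es+2\kappa<1 .
\]
It follows that $b(Ef,f)\le b((\bar T-\bar\mu_j+s)f,f)$ for $f\in U$. Equivalently, $b(T_Wf,f)\ge(\bar\mu_j-s)\|f\|_b^2$ on the $j$-dimensional space $U$. Together with $T_W\le\bar T$, this gives
\[
0\le\bar\mu_j-\mu_j(W)\le\tfrac{20}{19}e\le\min\{\Delta,r/38\}.
\]
In particular $\mu:=\mu_j(W)>0$, and $u$ lies in the range of $Q(r/2)$. Now \eqref{eq:tr1} with $B=W$ gives $|u|_W^2\le\frac{100}{81}e\|u\|_b^2\le\Delta/\lambda$. Since $u-\lambda\bar Tu=-\lambda Eu$, the residual bound follows from \eqref{eq:semi}.

Let $v=u-\bar\Pi_Ku$. Let $F$ be zero on $\bar U_K$ and $(\bar T-\mu)^{-1}$ on its complement. From $(\bar T-\mu)u=Eu$ we get $v=FEu$. If $\rho_J(x)>2^pr$ with $p\ge0$, then $|x-\mu|\ge2^{p-1}r$. Thus
\[
F^2\le\frac{\Pi(r)}{g^2}+\frac1g\sum_{p\ge0}\frac{\Pi(2^{p+1}r)}{2^{p-1}r},
\qquad\|FE^{1/2}\|^2\le\frac e{g^2}+\frac{4\kappa}g .
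\]
Also $\|FE^{1/2}\|\le\eta(W)/g$. So $\|v\|_b\le\Theta|u|_W$, which proves the first part of \eqref{eq:ritz2}. Finally,
\[
\|v\|_a^2=a(u,v)=\lambda b(u,v)+a(u-\lambda\bar Tu,v)\le\lambda\|v\|_b^2+\sqrt{\lambda\Delta}\,\|v\|_a .
\]
This implies $\|v\|_a\le\sqrt\lambda\|v\|_b+\sqrt{\lambda\Delta}$, and the second part follows.
\end{proof}

\section{Gap-free parallel augmented subspace method}
Boundary value problems in $V_{h_k}$ are solved by a linear iteration whose error operator $S_k$ satisfies
\begin{equation}\label{eq:mg}
\|S_kv\|_a\le\theta\|v\|_a\qquad\forall v\in V_{h_k}.
\end{equation}
A fixed number of multigrid cycles achieves any prescribed $\theta>0$, uniformly in $k$ \cite{BS}. We set
\begin{equation}\label{eq:gamma}
\gamma=\theta+10(1+\theta)\kappa .
\end{equation}

\subsection{One correction step with a spectral window}
The step below differs from \cite[Algorithm 1]{XXZ} in two respects. The coarse space is replaced by a base space $B$, and all Ritz vectors in a window are corrected.

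\begin{algorithm}[One correction step]\label{alg:one}
Let $B\subset W\subset V_{h_k}$, a block $J=\{i_1,\dots,i_2\}$, a radius $r$ and the Ritz pairs in $W$ be given.
\begin{enumerate}
\item Form the window $\Lambda=\{j:\ \mu_{i_2}(W)-3r\le\mu_j(W)\le\mu_{i_1}(W)+3r\}$.
\item For each $j\in\Lambda$, apply the iteration \eqref{eq:mg}, with initial value $u_j(W)$, to
\[
a(\widehat u_j,v)=\lambda_j(W)\,b(u_j(W),v)\qquad\forall v\in V_{h_k}.
\]
Call the result $\widetilde u_j$.
\item Compute the Ritz pairs in $W'=B+\spn\{\widetilde u_j:j\in\Lambda\}$.
\end{enumerate}
We write $W'={\tt Correction}(B,W,k,J,r)$.
\end{algorithm}

\begin{theorem}\label{thm:one}
Let $B$ be $(J,r)$-resolving. Put $\zeta_k=\sqrt{\eps_k}$ for $k<n$, and $\zeta_n=0$. Then Algorithm \ref{alg:one} is well defined, $|\Lambda|\le\rank\Pi_J(8r)$, and
\begin{equation}\label{eq:contr}
\phi_{W',J}(r)\le\zeta_k+\gamma\,\phi_{W,J}(r).
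\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:ritz1}, the interval in Step 1 contains $\{\rho_J\le2r\}$ and lies in $\{\rho_J\le4r\}$. It does not contain zero, because $\bar\mu_{i_2}>4r$. The spectral projector $Q$ of $T_W$ for this interval therefore has range $\spn\{u_j(W):j\in\Lambda\}$, and $Q(2r)\le Q\le Q(4r)$. The bound on $|\Lambda|$ follows from \eqref{eq:tr2}.

Write $T_k=T_{V_{h_k}}$. For $f=\sum_{j\in\Lambda}c_ju_j(W)$, the linearity of the iteration shows that $W'$ contains
\[
\sum_{j\in\Lambda}c_j\mu_j(W)\widetilde u_j=T_kf+S_k(T_Wf-T_kf).
\]
We have $\|(\bar T-T_k)f\|_a\le\zeta_k\|f\|_b$ and $\|(T_k-T_W)f\|_a=\|\mathcal P_{V_{h_k}}E_Wf\|_a\le|f|_W$. Hence $|f|_{W'}\le\zeta_k\|f\|_b+\theta|f|_W$ on the range of $Q$. Both $W$ and $W'$ contain $B$, so for every $f\in V_{h_n}$,
\begin{align}
|f|_{W'}&\le|Qf|_{W'}+|(I-Q)f|_B\le\zeta_k\|f\|_b+\theta|Qf|_W+|(I-Q)f|_B\nonumber\\
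&\le\zeta_k\|f\|_b+\theta|f|_W+(1+\theta)|(I-Q)f|_B.\label{eq:basic}
\end{align}
Take the supremum over the unit vectors in the range of $\Pi_J(r)$, and use \eqref{eq:tr3}.
\end{proof}

\subsection{The parallel scheme and its error estimates}
The windows are determined by radii $R_1,\dots,R_n$, which are the same for all processes. We require
\begin{equation}\label{eq:cond}
2\beta\gamma\le1,\qquad\frac{\mu_m}{16}\ge R_1\ge\cdots\ge R_n>0,\qquad8\sum_{k=1}^n\frac{\eps_{k-1}}{R_k}\le\kappa .
\end{equation}
The first condition concerns only $\theta$ and $\kappa$. For $\beta=2$ it holds with $\theta=1/8$ and $\kappa=1/90$. For $\beta\ge2$, the other two hold with
\begin{equation}\label{eq:radii}
R_k=\frac{32}\kappa\min\{k,n+1-k\}^2\,\eps_{k-1},\qquad\text{provided that}\qquad\lambda_m\eps_0\le\frac\kappa{512}.
\end{equation}
Indeed, $R_{k+1}/R_k\le4/\beta^2$ and $\sum_k\min\{k,n+1-k\}^{-2}\le\pi^2/3<4$. The last inequality in \eqref{eq:radii} is the only restriction on the coarse space. The final radius $R_n=32\beta^2\eps_n/\kappa$ is a fixed multiple of the discretization error bound in \eqref{eq:weyl}.

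\begin{algorithm}[Parallel scheme on process $i$]\label{alg:par}
Let $L\ge1$ and a block $J_0$ with $i\in J_0\subset\{1,\dots,m\}$ be given.
\begin{enumerate}
\item Compute the Ritz pairs in $W_0=V_H$.
\item For $k=1,\dots,n$, do the following.
\begin{enumerate}
\item Cut $J_{k-1}$ between all neighbours $c,c+1\in J_{k-1}$ with $\mu_c(W_{k-1})-\mu_{c+1}(W_{k-1})>5R_k$. Let $J_k$ be the piece that contains $i$.
\item If $k<n$, set $W_k={\tt Correction}(W_{k-1},W_{k-1},k,J_k,R_k)$.
\end{enumerate}
\item Set $W^{(0)}=W_{n-1}$. For $\ell=0,\dots,L-1$, set
\[
W^{(\ell+1)}={\tt Correction}(W_{n-1},W^{(\ell)},n,J_n,R_n).
\]
\item Return the $i$-th Ritz pair $(\lambda_i^*,u_i^*)$ of $W^{(L)}$.
\end{enumerate}
\end{algorithm}

All processes run the same deterministic program, and $i$ enters only in the choice of $J_k$ and in Step 4. No data are exchanged. To compute an orthonormal family we take $J_0=\{1,\dots,m\}$ on every process. For a single eigenpair, $J_0=\{i\}$ is cheaper.

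\begin{theorem}\label{thm:main}
Assume \eqref{eq:eps}, \eqref{eq:mg} and \eqref{eq:cond}, and put $\Delta=5\beta^2\gamma^{2L}\eps_n$. The following statements hold for all $i\le m$, whatever the gaps and multiplicities.
\begin{enumerate}
\item[(a)] The eigenvalue error and the residual satisfy
\[
0\le\lambda_i^*-\bar\lambda_i\le\bar\lambda_i\lambda_i^*\Delta,\qquad
\|u_i^*-\lambda_i^*\bar Tu_i^*\|_a\le\sqrt{\lambda_i^*\Delta},\qquad\lambda_i^*\le\tfrac87\lambda_i .
\]
\item[(b)] If $K$ is an index set with $|\bar\mu_l-1/\lambda_i^*|\ge g>0$ for all $l\notin K$, then
\[
\|u_i^*-\bar\Pi_Ku_i^*\|_a\le\bigl(\sqrt{\lambda_i^*}+\Theta\bigr)\sqrt\Delta,\qquad
\|u_i^*-\bar\Pi_Ku_i^*\|_b\le\Theta\sqrt{\Delta/\lambda_i^*},
\]
where $\Theta=\min\{\sqrt\Delta/g+2\sqrt{\kappa/g},\ \eta(V_H)/g\}$.
\item[(c)] If two processes $i\ne j$ start from the same block $J_0$, then
\[
|a(u_i^*,u_j^*)|\le\gamma^L/8 .
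\]
For arbitrary initial blocks, this holds whenever $|\bar\mu_i-\bar\mu_j|\ge9R_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
From \eqref{eq:cond} and \eqref{eq:weyl} we record
\begin{equation}\label{eq:small}
\eps_n\le\eps_{n-1}\le\frac{R_n}{320},\qquad\Delta=5\gamma^{2L}\eps_{n-1}\le\frac{\gamma^{2L}R_n}{64},\qquad\bar\mu_m>4R_1 .
\end{equation}
Put $R_0=\infty$ and $\Pi_J(\infty)=I$. We show by induction that, for $0\le k\le n-1$,
\begin{equation}\label{eq:ind}
\phi_{W_k,J_k}(R_k)^2\le4\eps_k\qquad\text{and}\qquad W_k\ \text{is $(J_k,R_{k+1})$-resolving}.
\end{equation}
The first assertion holds for $k=0$ by \eqref{eq:semi}. Suppose that it holds on the levels $0,\dots,k$. To each $t=2^pR_{k+1}$, $p\ge0$, assign the largest $l\le k$ with $t\le R_l$. Then $t\ge R_{l+1}$. Since $W_l\subset W_k$ and $J_k\subset J_l$,
\[
\phi_{W_k,J_k}(t)^2\le\phi_{W_l,J_l}(R_l)^2\le4\eps_l .
\]
The reciprocals of the numbers $t$ assigned to one $l$ add up to at most $2/R_{l+1}$. So the sum in \eqref{eq:res} is at most $8\sum_{l\le k}\eps_l/R_{l+1}\le\kappa$, which is the second assertion. In particular $W_k$ is $(J_{k+1},R_{k+1})$-resolving. If $k+1<n$, Theorem \ref{thm:one} gives
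\[
\phi_{W_{k+1},J_{k+1}}(R_{k+1})\le\sqrt{\eps_{k+1}}+2\gamma\sqrt{\eps_k}=(1+2\beta\gamma)\sqrt{\eps_{k+1}}\le2\sqrt{\eps_{k+1}} .
\]
This completes the induction.

The base space in Step 3 is thus $(J_n,R_n)$-resolving, and so is every $W^{(\ell)}$. Applying Theorem \ref{thm:one} $L$ times with $\zeta_n=0$, we get
\[
\phi_{W^{(L)},J_n}(R_n)^2\le4\gamma^{2L}\eps_{n-1}=\tfrac45\Delta .
\]
Lemma \ref{lem:ritz} now gives (b) and the first two estimates in (a). The third follows from
\begin{equation}\label{eq:lower}
1/\lambda_i^*\ge\mu_i-\eps_n-\Delta\ge\mu_i-2R_1\ge\tfrac78\mu_i\ge14R_1 .
\end{equation}

For (c), we first show that each cut marks a true gap. Let a cut be made between $c$ and $c+1$ on level $k$. By \eqref{eq:ind} and \eqref{eq:ritz1}, every $W$ with $W_{k-1}\subset W\subset V_{h_n}$ satisfies
\begin{equation}\label{eq:cut}
\mu_c(W)-\mu_{c+1}(W)\ge\mu_c(W_{k-1})-\bar\mu_{c+1}>5R_k-\frac{R_k}{38}>\frac92R_k .
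\end{equation}
Let $i<j$ start from the same block. The two processes perform identical computations until a cut separates their indices. If this never happens, then $u_i^*$ and $u_j^*$ belong to one $a$-orthonormal Ritz basis, and $a(u_i^*,u_j^*)=0$. Otherwise there is a cut with $i\le c<j$, and we take $K=\{1,\dots,c\}$. If instead $\bar\mu_i-\bar\mu_j\ge9R_n$ is assumed, we take $K=\{l:\bar\mu_l\ge(\bar\mu_i+\bar\mu_j)/2\}$.

In both cases $|\bar\mu_l-\bar\mu_i|\ge\frac92R_n$ for $l\notin K$, and $|\bar\mu_l-\bar\mu_j|\ge\frac92R_n$ for $l\in K$. In the first case this is \eqref{eq:cut} with $W=V_{h_n}$. Hence (b) applies with $g=4R_n$, to $u_i^*$ with the set $K$ and to $u_j^*$ with its complement. By \eqref{eq:small} and \eqref{eq:lower},
\[
|a(u_i^*,u_j^*)|\le\|u_i^*-\bar\Pi_Ku_i^*\|_a+\|\bar\Pi_Ku_j^*\|_a
\le2\gamma^L\Bigl(\frac1{\sqrt{896}}+\frac1{256}+\frac2{\sqrt{10240}}\Bigr)\le\frac{\gamma^L}8.\qedhere
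\]
\end{proof}

A single step on the finest level already gives discretization accuracy.

\begin{theorem}\label{thm:final}
Under the assumptions of Theorem \ref{thm:main}, for every $L\ge1$ and $i\le m$,
\[
0\le\lambda_i^*-\lambda_i\le3\lambda_i^2\eps_n,\qquad\|u_i^*-\lambda_i^*Tu_i^*\|_a\le\sqrt{3\lambda_i\eps_n}.
\]
With $K$ and $\Theta$ as in Theorem \ref{thm:main}(b), and $U_K=\spn\{u_l:l\in K\}$,
\[
\delta(u_i^*,U_K)\le\sup_{v\in\bar U_K,\ \|v\|_a\le1}\delta(v,U_K)+\bigl(\sqrt{\lambda_i^*}+\Theta\bigr)\sqrt\Delta .
\]
\end{theorem}
\begin{proof}
Since $2\beta\gamma\le1$, we have $\Delta\le\frac54\eps_n$, and so $\lambda_i^*(\eps_n+\Delta)\le3\lambda_i\eps_n$. The first estimate follows from $0\le\mu_i-1/\lambda_i^*\le\eps_n+\Delta$. The function $(T-\bar T)u_i^*$ is $a$-orthogonal to $V_{h_n}$, and its squared energy norm is at most $\eps_n/\lambda_i^*$. So the squared residual is at most $\lambda_i^*(\Delta+\eps_n)$. The last estimate follows from Theorem \ref{thm:main}(b), the triangle inequality and $\|\bar\Pi_Ku_i^*\|_a\le1$.
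\end{proof}

\begin{remark}
The supremum in Theorem \ref{thm:final} is the error of the finite element method itself. The number $g$ only describes the conditioning of the chosen eigenspace, and the algorithm does not use it. For a simple eigenvalue and $K=\{i\}$, the bound $\Theta\le\eta(V_H)/g$ gives algebraic errors of order $\gamma^Lh_n$ in energy and $\gamma^LHh_n$ in $L^2$. These are the orders obtained in \cite{XXZ}. As in \cite[Corollary 3.1]{XXZ}, we express them through the mesh size and not through $\delta(u_i,V_{h_n})$.
\end{remark}

\begin{remark}
If $\lambda_m\eps_0$ is small, one may take $\kappa=512\lambda_m\eps_0$ in \eqref{eq:radii}. Then $\gamma=\theta+\mathcal O(\lambda_mH^2)$. At the price of wider windows, this is the second order rate of \cite{DWXZ}, now without a gap and with inexact solves.
\end{remark}

\section{Work estimate of the parallel scheme}
Let $N_k=\dim V_{h_k}$ and $N=N_n$. We assume that $N_k\asymp N_H\beta^{dk}$. We also assume that the iteration \eqref{eq:mg}, a product with the stiffness or mass matrix, and a grid transfer each cost $\mathcal O(N_k)$ on level $k$. Arithmetic is exact, and a dense eigenvalue problem of order $D$ is charged $\mathcal O(D^3)$ operations. For process $i$ define
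\[
w_k=\#\{j:\ \mu_{\max J_k}-9R_k\le\mu_j\le\mu_{\min J_k}+9R_k\},\qquad D=N_H+\sum_{k=1}^nw_k .
\]
The sequence $w_k$ is nonincreasing.

\begin{theorem}\label{thm:work}
Under the assumptions of Theorem \ref{thm:main}, a correction step of process $i$ on level $k$ solves at most $w_k$ boundary value problems. The work of the process is
\begin{equation}\label{eq:work}
\mathcal O\Bigl(\sum_{k=1}^n(n-k+L)\,w_k^2N_k+(n+L)D^3\Bigr).
\end{equation}
If $J_0=\{1,\dots,m\}$ on all processes, then in each step the $m$ processes together solve only $\mathcal O(m)$ distinct boundary value problems.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:one}, \eqref{eq:weyl} and $\eps_n\le R_k$, we have $|\Lambda|\le\rank\Pi_{J_k}(8R_k)\le w_k$.

Store each correction on the level where it was computed, and store the two Gram matrices of the spanning set. Put $\Sigma_k=\sum_{l=1}^kw_lN_l$. A Ritz vector is assembled on level $k$ in one prolongation sweep, at cost $\mathcal O(\Sigma_k)$. The inner products of a new vector with the spanning set are obtained by applying the two matrices and making one restriction sweep, at the same cost. Removing linear dependencies and solving the small eigenvalue problem cost $\mathcal O(D^3)$. A step on level $k$ thus costs $\mathcal O(w_k\Sigma_k+D^3)$, and $w_k\Sigma_k\le\sum_{l\le k}w_l^2N_l$. Summation over the steps gives \eqref{eq:work}.

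For the last claim, \eqref{eq:cut} shows that no window crosses a cut. So each window equals its block, except that the block containing $m$ may acquire indices above $m$. Every index $j$ in a window satisfies $\mu_j\ge\bar\mu_m-4R_1\ge\mu_m/4$. There are $\mathcal O(m)$ such indices, since $\lambda_j\asymp j^{2/d}$. Processes with the same block solve the same problems, and the claim follows.
\end{proof}

To make \eqref{eq:work} explicit, let $\omega$ be the largest number of the $\mu_j$, counted with multiplicity, in a closed subinterval of $[\mu_m/4,\infty)$ of length $\mu_m/m$. This length is of the order of the mean spacing near $\mu_m$. The number $\omega$ does not depend on how close the eigenvalues in such an interval are. It is always $\mathcal O(m)$.

\begin{corollary}\label{cor:work}
Let $\beta\ge2$ and $N_H=\mathcal O(m)$, and use the radii \eqref{eq:radii}. The constants below do not depend on $i$, $m$, $n$, $L$ or the gaps.
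\begin{enumerate}
\item[(a)] Let $\nu$ be the multiplicity of $\lambda_i$. Then $w_k=\nu$ from some level on, and this level does not depend on $n$. For all sufficiently large $n$, the work of process $i$ is $\mathcal O(L\nu^2N)$.
\item[(b)] For every $n$, the work of process $i$ is
\[
\mathcal O\bigl(L\omega^2N+(n+L)\,\omega^3(M+n^3)\bigr),
\]
where $M=m^3$ if $J_0=\{i\}$, and $M=m^{3+d/2}\log^3(2m)$ for any other $J_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:radii}, $\lambda_mR_k\le s_k/16$, where $s_k=k^2\beta^{-2(k-1)}$ is nonincreasing and tends to zero. Neighbours $c,c+1\in J_k$ were not separated on level $k$. So \eqref{eq:ritz1} and \eqref{eq:weyl} give
\begin{equation}\label{eq:chain}
\mu_c-\mu_{c+1}\le5R_k+R_k/38+\eps_n\le6R_k .
\end{equation}
We also use $\sum_k(n-k+L)N_k=\mathcal O(LN)$.

(a) Suppose that $9R_k$ is less than the distance from $\mu_i$ to the nearest different $\mu_j$. By \eqref{eq:chain}, all indices in $J_k$ then belong to the eigenvalue $\lambda_i$, and $w_k=\nu$. These levels contribute $\mathcal O(L\nu^2N)$ to the sum in \eqref{eq:work}. For a fixed problem, the remaining terms grow at most like $(n+L)n^3$.

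(b) If $J_0=\{i\}$, cover the interval in the definition of $w_k$ by intervals of length $\mu_m/m$. This gives $w_k\le\omega(1+2ms_k)$, and hence $D=\mathcal O(\omega(m+n))$. Since $d\le3$, we have $\sum_ks_k^2N_k=\mathcal O(N_H)$. Insert these bounds into \eqref{eq:work}.

For general $J_0$, let $k_*$ be the least $k$ with $\omega ms_k\le1$. Then $k_*=\mathcal O(\log(2m))$ and $\beta^{2k_*}=\mathcal O(\omega mk_*^2)$. For $k\ge k_*$, both $6\omega R_k$ and $9R_k$ are at most $\mu_m/m$. So \eqref{eq:chain} forces $|J_k|\le\omega$, and $w_k\le3\omega$. For $k<k_*$ we have $w_k=\mathcal O(m)$, and
\[
\sum_{k<k_*}N_k=\mathcal O\bigl(m(\omega m)^{d/2}\log^d(2m)\bigr).
\]
Moreover $D=\mathcal O(m\log(2m)+\omega n)$. Insert these bounds into \eqref{eq:work} again.
\end{proof}

For a simple eigenvalue, a step on a sufficiently fine level therefore corrects one vector, as in \cite{XXZ}, and the linear complexity of that paper is retained.

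\section{Two examples on sharpness}
The examples in this section are matrix problems, with $V=V_{h_n}$ of finite dimension. They belong to the abstract Galerkin setting in which both Theorem \ref{thm:one} and \cite[Theorem 3.1]{XXZ} are proved. We do not claim that they arise from a particular mesh.

\subsection{The gap threshold of the original correction step}
The step of \cite{XXZ} has $B=V_H$ and corrects one vector. It then selects the Ritz vector with the largest component along the correction. Part (a) below selects by index. Part (b) uses the original rule.

\begin{proposition}\label{prop:threshold}
\begin{enumerate}
\item[(a)] Let $\eta=\eta(V_H)$ and $g=\min_{l\ne i}|\bar\mu_l-\bar\mu_i|$, and assume $\min\{g,\bar\mu_i\}>\eta^2$. Let $W'$ be produced by Steps 2 and 3 of Algorithm \ref{alg:one} with $k=n$, $B=V_H$ and $\Lambda=\{i\}$. Then
\[
\delta(\bar u_i,W')\le\Bigl(\theta+(1+\theta)\frac{\eta^2}{g-\eta^2}\Bigr)\delta(\bar u_i,W).
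\]
\item[(b)] Let $0<\eps<1/2$, $0<g<1$ and $g\ne\eps$. There is a family of problems of order four, with a parameter $\xi\downarrow0$, in which $\bar\mu_2\to1$, $\eta^2(V_H)\to\eps$ and the gap of $\bar\mu_2$ tends to $g$. In this family, the derivative at $\bar u_2$ of the original step with exact solves has an eigenvalue that tends to $\eps/(\eps-g)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We have $0\le\bar\mu_l-\mu_l(W)\le\eta^2$ for all $l$. So every eigenvalue of $T_W$ except the $i$-th has distance at least $g-\eta^2$ from $\bar\mu_i$. Let $Q$ be the $b$-orthogonal projector onto $u_i(W)$. From $(\bar\mu_i-T_W)\bar u_i=E_W\bar u_i$ we obtain
\[
|(I-Q)\bar u_i|_{V_H}\le\eta\|(I-Q)\bar u_i\|_b\le\frac{\eta^2}{g-\eta^2}|\bar u_i|_W .
\]
The proof of \eqref{eq:basic} is valid for any set $\Lambda$ of Ritz indices. Apply it to $f=\bar u_i$, and use $|\bar u_i|_W=\bar\mu_i\delta(\bar u_i,W)$.

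(b) Take the direct sum of two planes with coordinates $(x,y)$. On plane $l=1,2$, let the quadratic forms be
\[
a=\frac{x^2}{c_l}+\frac{y^2}\eps,\qquad b=(x+y)^2+\xi y^2,\qquad c_1=1+g-\eps,\quad c_2=1-\eps .
\]
Let $V_H$ be given by $y=0$ in both planes. On plane $l$,
\[
T_{V_H}(x,y)=\bigl(c_l(x+y),0\bigr),\qquad E_{V_H}(x,y)=\bigl(0,\eps(x+(1+\xi)y)\bigr).
\]
Thus $\eta^2(V_H)=(1+\xi)\eps$, and the eigenvalues of $\bar T$ tend to $1+g,1,0,0$. For small $\xi$, the vector $\bar u_2$ lies in the second plane and not in $V_H$. The three Ritz values in $V_H+\spn\{\bar u_2\}$ are then distinct, since their reciprocals tend to $c_1,1,0$. So near $\bar u_2$ the original step is a smooth map. It sends $u$ to the Ritz vector of $V_H+\spn\{\bar Tu\}$ that is close to $\bar u_2$.

This map commutes with the change of sign in the first plane. Its derivative therefore sends a vector $z$ of that plane to a vector $z'$ of the same plane. Differentiating the representation of the Ritz vector gives $\bar\mu_2z'\in\bar Tz+V_H$. Differentiating the Galerkin condition gives $\bar\mu_2\mathcal P_{V_H}z'=T_{V_H}z'$. Together they yield
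\[
z'=(\bar\mu_2-T_{V_H})^{-1}E_{V_H}z .
\]
On the first plane this map has rank one and trace $\eps/(\bar\mu_2-c_1)+\eps\xi/\bar\mu_2$. The trace tends to $\eps/(\eps-g)$.
\end{proof}

For exact solves, the factor in (a) is below one precisely when $g>2\eta^2(V_H)$. For $g<2\eps$, the limit in (b) has modulus greater than one, so the exact eigenvector is an unstable fixed point. This happens with $\lambda\eta^2(V_H)$ arbitrarily small. Hence no gap-free theorem holds for the original step in this setting.

\subsection{A lower bound for the number of fine-level operations}
A process of Algorithm \ref{alg:par} solves up to $w_k$ problems in a step. The following adversary argument shows that a black-box method cannot in general use a number independent of the cluster size.

\begin{proposition}\label{prop:lower}
Let $1\le i\le w$ and $0<\eps<1$. There is a family of problems of order $2w$ with the same form $b$, the same coarse problem, $\eta^2(V_H)\le\eps$, and exactly $w$ eigenvalues $\bar\mu_j$ in $[1,1+\eps]$, for which the following holds. Suppose that a deterministic algorithm accesses the fine stiffness matrix only through products of this matrix, or of its inverse, with vectors. If it finds $\bar\mu_i$ with error less than $\eps/12$ throughout the family, then it needs at least $(w+1)/2$ products in the worst case.
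\end{proposition}
\begin{proof}
For $(x,y)\in\mathbb R^w\times\mathbb R^w$, let $a=|x|^2+y^TS^{-1}y$, $b=|x+y|^2+|y|^2$ and $V_H=\{y=0\}$. Here $S$ is any symmetric matrix with spectrum in $[\eps/6,\eps/2]$. Then $\eta^2(V_H)=2\|S\|\le\eps$. Each eigenvalue $\sigma$ of $S$ gives two eigenvalues of $\bar T$. One is less than $1$, and the other is
\[
\mu(\sigma)=\tfrac12\bigl(1+2\sigma+\sqrt{1+4\sigma^2}\bigr)\in[1,1+\eps].
\]
Note that $\mu'\ge1$.

Run the algorithm with $S=\frac\eps3I$, and suppose that it uses $q<(w+1)/2$ products. Let $Z$ be the orthogonal projector onto the complement of the $y$-components of the $q$ input vectors. Then $\rank Z\ge w-q$. The matrices $S_\pm=\frac\eps3I\pm\frac\eps6Z$ give the same answers as $S$, and hence the same output.

We have $q\le w-i$ or $q\le i-1$. In the first case, $S_+$ has $\bar\mu_i=\mu(\eps/2)$. In the second case, $S_-$ has $\bar\mu_i=\mu(\eps/6)$. Each of these differs from $\mu(\eps/3)$ by at least $\eps/6$, which contradicts the assumed accuracy.
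\end{proof}

The proposition does not cover randomized methods, or methods that exploit the entries of a finite element matrix.

\section{Concluding remarks}
With shrinking windows and retained coarse-level corrections, the eigenwise parallel method of \cite{XXZ} converges without any separation of the eigenvalues. The coarse space needs only the optimal order $\mathcal O(m)$ of unknowns, and independent processes produce an orthonormal family up to the algebraic error. Clustering affects the number of vectors that a process carries, but it does not affect the contraction factor.

The analysis assumes exact arithmetic, a linear inner iteration and a known bound $\eps_0$. The constants in \eqref{eq:radii} were chosen to keep the proofs short, and we have not tested the method numerically. Practical radii, and windows chosen from a posteriori estimates, remain to be studied.

\begin{thebibliography}{99}
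\bibitem{BC} J. Brannick and S. Cao, {\em A bootstrap multigrid eigensolver}, arXiv:1511.07042.

\bibitem{BS} S. Brenner and L. Scott, {\em The Mathematical Theory of Finite Element Methods}, Springer, New York, 1994.

\bibitem{DWXZ} H. Dang, Y. Wang, H. Xie and C. Zhou, {\em Enhanced error estimates for augmented subspace method}, J. Sci. Comput., 94 (2023); arXiv:2106.00548.

\bibitem{DK} C. Davis and W. M. Kahan, {\em The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), 1--46.

\bibitem{DP} I. S. Dhillon and B. N. Parlett, {\em Multiple representations to compute orthogonal eigenvectors of symmetric tridiagonal matrices}, Linear Algebra Appl., 387 (2004), 1--28.

\bibitem{KO} A. V. Knyazev and J. E. Osborn, {\em New a priori FEM error estimates for eigenvalues}, SIAM J. Numer. Anal., 43 (2006), 2647--2667.

\bibitem{LSXZ} Q. Li, S. Shu, X. Xu and J. Zhang, {\em A two-level filtered subspace iterative method for generalized Hermitian interior eigenvalue problems}, arXiv:2610.03804.

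\bibitem{LWX} Q. Liang, W. Wang and X. Xu, {\em A two-level block preconditioned Jacobi--Davidson method for multiple and clustered eigenvalues of elliptic operators}, arXiv:2203.06327.

\bibitem{LX} Q. Liang and X. Xu, {\em A two-level additive Schwarz method for computing interior multiple and clustered eigenvalues of symmetric elliptic operators}, arXiv:2604.13889.

\bibitem{PASE} Y. Liao, H. Liu, H. Xie and Z. Wang, {\em PASE: A massively parallel augmented subspace eigensolver for large scale eigenvalue problems}, arXiv:2502.04589.

\bibitem{LinXie} Q. Lin and H. Xie, {\em A multi-level correction scheme for eigenvalue problems}, Math. Comp., 84 (2015), 71--88.

\bibitem{LB} O. E. Livne and A. Brandt, {\em $O(N\log N)$ multilevel calculation of $N$ eigenfunctions}, in Multiscale Computational Methods in Chemistry and Physics, IOS Press, Amsterdam, 2001.

\bibitem{Xie} H. Xie, {\em A multigrid method for eigenvalue problem}, J. Comput. Phys., 274 (2014), 550--561.

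\bibitem{XXZ} F. Xu, H. Xie and N. Zhang, {\em A parallel augmented subspace method for eigenvalue problems}, SIAM J. Sci. Comput., 42 (2020); arXiv:1908.10251.
\end{thebibliography}
\end{document}
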